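# CONSTANT-FACTOR OPTIMAL REAL-TIME BALANCING OF ENVELOPE-BOUNDED LOADS BY LOSSLESS STORAGE ON NESTED CLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storage units differ in capacity, in charging rate, and in how often they can be redispatched. This work determines, up to an absolute constant factor in the ratings, which fleets can balance an uncertain load in real time. The units are lossless, have symmetric limits, start half full, and follow synchronized clocks whose periods divide one another. The load is any sum of components with prescribed energy and ramp envelopes. Real-time adequacy is characterized by a Hall-type test over sets of timescales and by a small linear program. The program yields a linear filter bank whose storage requirement is within a constant factor of that of the best causal controller. The constant is large, but it is independent of the numbers of units and timescales, the ratings, and the envelopes. The same conclusions hold when all units are dispatched at every slot and are slowed by ramp limits instead.

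***Index Terms***— Energy storage, multiple timescales, robust control, filter banks.

## 1. INTRODUCTION

Storage that is cheap per unit of energy is often slow to respond, so it is paired with smaller and faster devices. Gupta and Kekatos [1] modeled this by a battery whose set-point is frozen over many control slots, operating next to a fast one. They proved feasibility and a suboptimality bound for one controller, and observed numerically that the mix pays off. Their model raises a more basic question: what can a given mix of slow and fast units do in real time, under the best possible controller?

Earlier work falls into three groups. The first bounds the operating cost of online rules, through Lyapunov optimization on one or two timescales [2], [3], [1] or through regret analysis [4]. It does not describe the capability of a fleet. The second group studies that capability under restrictions. Exact descriptions are known for fleets that only discharge [5], [6], and recent realizability guarantees assume a common power-to-energy ratio [7]. Closest to this work, Li, Shetty, Poolla, and Varaiya [8] ask for the cheapest mix that causally covers a set of signals. They solve this for batteries that cover their own aggregate signals and whose total capacity is at most two slots of their total rate. For general resources they give upper bounds from affine policies, which in other robust problems can lose an unbounded factor [9]. The third group splits the load into frequency bands and gives each band to a technology [10], [11]. To our knowledge, this common practice has no fleet-independent guarantee against general causal controllers.

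This work provides such a guarantee for lossless, symmetric, initially half-full units on any number of nested clocks, facing envelope-bounded loads. Three quantities are shown to agree up to absolute constants:

- the least scaling of the fleet for which some causal controller always balances the load;
- the value of an explicit linear program, whose solution defines a filter bank;
- the largest ratio of demand to supply over *sets* of timescales.

This gives a constant-factor approximation for the procurement problem of [8] in the present infinite-horizon model. The result cannot be obtained by comparison with a clairvoyant dispatcher or by checking one timescale at a time, since both can be off by an unbounded factor.

The guarantees concern worst-case balancing rather than expected cost. The sufficient condition carries a factor of 20, while the constant in the converse is $10^5$ and has not been optimized.

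## 2. MICROGRID MODELING

Time slots are indexed by $t=0,1,\ldots$, and all sequences vanish for $t<0$. Write $\|u\|:=\sup_t|u(t)|$ and $(\Sigma u)(t):=\sum_{t'<t}u(t')$.

Each of $N$ units has a half-capacity $S_i\in(0,\infty]$, a rate $B_i\in(0,\infty)$, and an integer dispatch period $T_i$. Its charge per slot is $b_i$, and its state of charge (SoC), measured from the midpoint, is $\Sigma b_i$. With all ratings scaled by $\alpha$, it must satisfy

$$\|\Sigma b_i\|\le \alpha S_i,\qquad \|b_i\|\le\alpha B_i, \tag{1a}$$

$$b_i \text{ is constant on } \{nT_i,\ldots,(n+1)T_i-1\}\ \text{ for all } n. \tag{1b}$$

The clocks are *nested*: the smallest period is 1, and $T_i$ divides $T_{i'}$ whenever $T_i\le T_{i'}$. The batteries of [1] have periods $1$ and $T$. A real-time or time-ahead market with a trading limit is a unit with $S_i=\infty$.

The net load $\ell$, signed so that a surplus is positive, is a sum of finitely many components $\ell_j$. For all integers $t$ and $h\ge1$,

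$$\Big|\sum_{t'=t}^{t+h-1}\ell_j(t')\Big|\le\omega_j(h),\qquad |\ell_j(t+h)-\ell_j(t)|\le\rho_j(h). \tag{2}$$

Such bounds are in the spirit of traffic envelopes [12] and flexibility envelopes [13]. The functions $\omega_j,\rho_j$ are positive and nondecreasing, and $\omega_j(h)/h$ and $\rho_j(h)/h$ are nonincreasing. Moreover, $\omega_j(h)$ equals a constant $e_j$ for large $h$. Choosing $\rho_j\equiv2\omega_j(1)$ removes the ramp restriction. Let $\mathcal U$ be the set of all such sums $\ell$.

## 3. PROBLEM FORMULATION

A causal controller selects each $b_i(t)$ as an arbitrary function of $\ell(0),\ldots,\ell(t)$. It does not observe the components. It is *feasible at scale $\alpha$* if (1) holds and $\sum_ib_i=\ell$ for every $\ell\in\mathcal U$. The goal is to find

$$\alpha^*:=\inf\{\alpha:\ \text{some causal controller is feasible at scale }\alpha\}.$$

Let *level* $k$ stand for the timescale of $2^k$ slots. Define the load and unit profiles

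$$q_j(k):=\min\{2^{-k}\omega_j(2^k),\rho_j(2^k)\},\qquad p_i(k):=\min\{B_i,2^{-k}S_i\}\,\mathbf 1\{T_i\le2^k\},$$

and put $K_j(k):=2^kq_j(k)$. Levels range over $0,\ldots,L$, where $L$ is large enough that $2^L\ge\max_iT_i$ and $K_j(L)=e_j$ for all $j$. Each $q_j$ is unimodal, and $K_j(k)\le K_j(k+1)\le4K_j(k)$.

For an interval $J$ and a nonempty set $A$ of levels, define

$$Q(J):=\sum_j\max_{k\in J}q_j(k),\qquad P(A):=\sum_i\max_{k\in A}p_i(k).$$

Abbreviate $Q(k):=Q(\{k\})$ and $K(k):=2^kQ(k)$. Let $D(A)$ be the least value of $\sum_JQ(J)$ over all covers of $A$ by intervals. The Hall-type test compares this demand with the supply $P(A)$:

$$\eta:=\max_{A}\frac{D(A)}{P(A)}. \tag{3}$$

The controller gives unit $i$ a weight $x_{iJ}\ge0$ of each interval $J$ with $T_i\le2^{\min J}$. Let $\lambda^*$ be the least $\lambda$ for which such weights satisfy

$$\sum_i\sum_{J\ni k}x_{iJ}=1\quad\text{for all }k, \tag{4a}$$

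$$\sum_Jx_{iJ}Q(J)\le\lambda B_i,\qquad \sum_Jx_{iJ}K(\max J)\le\lambda S_i\quad\text{for all }i. \tag{4b}$$

This linear program has $O(N(L+1)^2)$ variables.

For $1\le k\le L$, let $h_k$ be the largest dispatch period not exceeding $2^k$. Let $w_k$ be the largest multiple of $h_k$ not exceeding $2^k$, so that $w_k>2^{k-1}$. Define $(M_ku)(t)$ as the mean of $u$ over the $w_k$ slots preceding slot $h_k\lfloor t/h_k\rfloor$. Set

$$H_0:=0,\qquad H_k:=(I-M_k)^2,\qquad H_{L+1}:=I,\qquad F_{[a,b]}:=H_{b+1}-H_a .$$

Squaring $I-M_k$ is Tukey's "twicing" [14]. Here it keeps slow load components from accumulating in small units.

**Algorithm 1** Multirate Filter Bank

1. Solve (4) once, offline.
2. At every multiple $t$ of $T_i$, set $b_i(t)=\sum_Jx_{iJ}(F_J\ell)(t)$ and hold it for $T_i$ slots.

## 4. ALGORITHM PERFORMANCE

**Theorem 1.** *For every fleet and load set of Section 2, Algorithm 1 is feasible at scale $20\lambda^*$, and*

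$$10^{-5}\lambda^*\le\alpha^*\le20\lambda^*,\qquad \eta\le\lambda^*\le80\eta .$$

We first establish feasibility. We then show that a large $\lambda^*$ forces some set of levels to fail the test, and that such a set defeats every causal controller.

**Proposition 1.** *Algorithm 1 is feasible at scale $20\lambda^*$.*

*Proof of Prop. 1.* Consider the causal sequences $b_i=\sum_Jx_{iJ}F_J\ell$. Since $F_J=\sum_{k\in J}(H_{k+1}-H_k)$, constraint (4a) gives $\sum_ib_i=\ell$. The output of $I-H_k=M_k(2I-M_k)$ changes only at multiples of $h_k$. If $x_{iJ}>0$ and $T_i>1$, then $\min J\ge1$ and $T_i$ divides $h_k$ for all $k\ge\min J$. Hence $b_i$ obeys (1b) and is the output of Algorithm 1.

For (1a), it suffices by (4b) to show that each component $u=\ell_j$ and each $J=[a,b]$ satisfy

$$\|F_Ju\|\le12\max_{k\in J}q_j(k),\qquad\|\Sigma F_Ju\|\le20K_j(b). \tag{5}$$

For any sequence $v$, telescoping shows that $(\Sigma M_kv)(nh_k)$ is the mean of $\Sigma v$ over the $w_k/h_k$ multiples of $h_k$ preceding $nh_k$. Between multiples of $h_k$, the sequence $\Sigma M_kv$ is affine. Thus $(\Sigma M_kv)(t)$ is a convex combination of values $(\Sigma v)(t')$ with $0\le t-t'\le2^{k+1}$. Consequently, $\|\Sigma(I-M_k)v\|$ is bounded by the supremum of the absolute sums of $v$ over windows of at most $2^{k+1}$ slots. In particular,

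$$\|\Sigma(I-M_k)v\|\le\min\{2^{k+1}\|v\|,\,2\|\Sigma v\|\}.$$

Write $\beta_k:=2^{-k}\omega_j(2^k)$ and $r_k:=\rho_j(2^k)$. From (2),

$$\|M_ku\|\le2\beta_k,\qquad\|(I-M_k)u\|\le2r_k,\qquad\|\Sigma(I-M_k)u\|\le2^{k+1}\beta_k .$$

Since $\|M_kv\|\le\|v\|$, it follows that

$$\|(I-H_k)u\|\le\min\{6\beta_k,3\|u\|\},\quad \|H_ku\|\le4r_k,\quad\|\Sigma H_ku\|\le4K_j(k). \tag{6}$$

These bounds also hold for $k=0$. The second part of (5) follows from $K_j(b+1)\le4K_j(b)$, or from $\|\Sigma u\|\le K_j(L)$ when $b=L$. For the first part, there are three cases.

(C1) If $\beta_a\le r_a$, the first bound in (6) gives $\|F_Ju\|\le12\beta_a=12q_j(a)$.

(C2) If $r_b<\beta_b$, then $b<L$ and $\|F_Ju\|\le4r_a+4r_{b+1}\le12q_j(b)$.

(C3) Otherwise, some $k\in(a,b]$ has $q_j(k-1)=r_{k-1}$ and $q_j(k)=\beta_k$. Comparing $u(t)$ with its mean over $[t-2^{k-1},t+2^{k-1})$ gives $\|u\|\le r_{k-1}+\beta_k$. Then $\|F_Ju\|\le6\|u\|$ proves the claim. $\square$

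The rest of the analysis uses two partitions of the levels.

**Lemma 1.** *The levels can be partitioned into intervals $V$, called bands, such that for every $k\in V$ and every interval $J$,*

$$Q(V)\le2Q(k),\qquad\sum_{V:\,V\cap J\ne\emptyset}Q(V)\le4Q(J). \tag{7}$$

*Proof of Lemma 1.* Let $\operatorname{var}(J)$ be the sum over $j$ of the total variation of $q_j$ on $J$. Unimodality gives $\operatorname{var}([a,b])=2Q([a,b])-Q(a)-Q(b)$. Also, $Q(J)\le Q(k)+\operatorname{var}(J)$ for $k\in J$.

Scan the levels upward. Extend the current band as long as $\operatorname{var}(V)\le Q(V)/2$ remains true, and otherwise start a new band. This gives the first claim.

Every band $V$ but the last, once extended by one level, has variation above $Q(V)/2$. These extensions share no pair of adjacent levels. So the bands that meet $J=[a,b]$ and contain neither endpoint contribute at most $2\operatorname{var}(J)$ to the sum. The remaining ones contribute at most $2Q(a)+2Q(b)$. $\square$

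The second partition uses a doubling discretization familiar from interpolation theory [15]. Level 0 is an *anchor*. After an anchor $k$, the next anchor is the first level at which $K$ reaches $2K(k)$. The *segment* of an anchor consists of that anchor and the following levels before the next anchor. For anchors $a\le b$, let $\langle a,b\rangle$ be the union of the segments of all anchors in $[a,b]$. With $b':=\max\langle a,b\rangle$,

$$K(b')\le2K(b),\qquad Q(\langle a,b\rangle)\le2Q([a,b]). \tag{8}$$

The second bound holds because $q_j(k)\le q_j(b)+2^{-b}[K_j(b')-K_j(b)]$ for $b\le k\le b'$.

A *test set* is a nonempty set of anchors with at most one in each band. Let $V_k$ be the band containing $k$, and define

$$\theta:=\max_{\text{test sets }A}\ \frac{\sum_{k\in A}Q(V_k)}{P(A)}.$$

Applying (7) to each interval of a cover of $A$ shows that $\theta\le4\eta$.

Two classical facts will be used [16]. First, by Gale's theorem, the demands in a capacitated network can be met if and only if every node set has demand at most its own supply plus the capacity entering it. Second, by total unimodularity, a minimum-cost fractional cover of points on a line by intervals can be taken integral.

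**Proposition 2.** $\eta\le\lambda^*\le20\theta$.

*Proof of Prop. 2.* Fix a set $A$ and an optimal solution of (4). Shrink each $J$ meeting $A$ to the smallest interval $J'$ containing $J\cap A$. The weighted intervals $J'$ cover $A$ fractionally, so $D(A)\le\sum_{i,J}x_{iJ}Q(J')$. For a unit appearing in this sum, let $k_i$ be the least level of $A$ with $T_i\le2^{k_i}$. Monotonicity of the $K_j$ gives

$$Q(J')\le\min\{Q(J),\,2^{-k_i}K(\max J)\}.$$

By (4b), unit $i$ contributes at most $\lambda^*p_i(k_i)$. Hence $\eta\le\lambda^*$.

For the upper bound, rescale the ratings so that $\theta=1$. It suffices to satisfy (4a) with "$\ge$". Indeed, excess can be removed by an upward sweep. Once the lower levels are covered exactly, the intervals starting at $k$ carry at least the excess at $k$. Moving that much weight from intervals $[k,b]$ to $[k+1,b]$, and dropping empty intervals, increases no sum in (4b).

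Call a unit with $T_i\le2^k$ *rate-limited* at $k$ if $B_i\le2^{-k}S_i$, and *energy-limited* otherwise. The levels at which unit $i$ is rate-limited form an interval $I_i$, possibly empty. Let $W(k)$ be the sum of $S_i$ over the units that are energy-limited at $k$. Two kinds of anchors are treated separately.

*(i) Anchors with $W(k)\ge K(k)/2$.* Visit them in increasing order. Spread a total weight of one on $\langle k,k\rangle$ over the units that are energy-limited at $k$. A weight $x$ given to unit $i$ is charged $xK(k)$ against a budget of $4S_i$. All charges up to and including $k$ total at most $2K(k)\le4W(k)$, so the budgets suffice.

By (8), such a weight uses at most the fraction $2xQ(k)/p_i(k)=2xK(k)/S_i$ of either rating. This step therefore adds at most $8B_i$ and $8S_i$ to the sums in (4b).

*(ii) The remaining anchors.* For a test set $A$ of such anchors,

$$\sum_{k\in A}Q(V_k)\le P(A)\le\sum_{i:\,I_i\cap A\neq\emptyset}B_i+\sum_{k\in A}2^{-k}W(k).$$

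Since $2^{-k}W(k)\le Q(V_k)/2$, this yields

$$\frac12\sum_{k\in A}Q(V_k)\le\sum_{i:\,I_i\cap A\ne\emptyset}B_i. \tag{9}$$

Call unit $i$ *long* for a band $V$ if $I_i\supseteq V$, and *short* if $I_i$ meets $V$ without containing it. A unit is short for at most two bands. In each band with anchors of kind (ii), choose one such anchor $k_V$ minimizing the total rate of the short units with $k_V\in I_i$. Denote this minimum by $\nu_V$.

For any family $\mathcal V$ of these bands, (9) applied to the chosen anchors gives

$$\sum_{V\in\mathcal V}\Big(\frac{Q(V)}2-\nu_V\Big)\le\sum_{i\text{ long for some }V\in\mathcal V}B_i .$$

By Gale's theorem, there are $f_{iV}\ge0$ on the long pairs with $\sum_Vf_{iV}\le B_i$ and $\sum_if_{iV}\ge Q(V)/2-\nu_V$. Put $f_{iV}:=B_i$ on the short pairs. Then $\sum_Vf_{iV}\le3B_i$, and every anchor $k\in V$ of kind (ii) satisfies

$$\sum_{i:\,k\in I_i}f_{iV}\ge Q(V)/2.$$

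If $I_i\cap V$ contains anchors, let $a$ and $b$ be the first and last. Give unit $i$ the weight $2f_{iV}/Q(V)$ on $\langle a,b\rangle$. This covers every segment of kind (ii). By (8) and $2^b\le S_i/B_i$, the weight uses at most the fraction $4f_{iV}/B_i$ of either rating. This step adds at most $12B_i$ and $12S_i$, so $\lambda^*\le20$. $\square$

The converse stacks one load pulse per level of a test set, so that all pulses peak together. A component that is active at many levels cannot supply all of these peaks. The next lemma shows that the stack is nevertheless admissible. Such a component supplies only the flanks of most pulses, while other components supply their centers.

Let $\phi$ be the trapezoid that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is linear in between.

**Lemma 2.** *Let $A$ be a test set and $d_k:=Q(V_k)/4$ for $k\in A$. Let $y\ge2^{L+1}$, and let centers $z_k$ satisfy $|z_k-y|\le2^k/4$. Put $\phi_k(\xi):=\phi(2^{-k}(\xi-z_k))$. Then $\mathcal U$ contains $\pm\ell$, where*

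$$\ell(t):=\frac1{58}\int_t^{t+1}\sum_{k\in A}d_k\phi_k(\xi)\,d\xi .$$

*Proof of Lemma 2.* Set $d_k:=0$ off $A$. Fix a maximizer $\kappa_j$ of each $q_j$, and let $\mu_k:=\sum_{j:\kappa_j=k}q_j(k)$. By (7) and unimodality, every $J=[a,b]$ satisfies

$$\sum_{k\in J}d_k\le Q(J)\le\sum_{k\in J}\mu_k+Q(a-1)\mathbf 1\{a>0\}+Q(b)\mathbf 1\{b<L\}.$$

View the levels as a path with supplies $\mu_k$, demands $d_k$, and capacity $Q(k)$ in either direction between $k$ and $k+1$. Gale's condition splits over the maximal intervals of a node set, so it holds. Hence

$$d_k=c_k+f_{k-1}-f_k,\qquad 0\le c_k\le\mu_k,\quad |f_k|\le Q(k),\quad f_{-1}=f_L=0.$$

We split these numbers among the components.

- Write $c_k=\sum_{j:\kappa_j=k}\gamma_j$ with $0\le\gamma_j\le q_j(\kappa_j)$.
- Put $f_{jk}:=f_kq_j(k)/Q(k)$, so that $|f_{jk}|\le q_j(k)$.
- For $k\in A$, let $\delta_{jk}:=K_j(k)-K_j(k^-)$, where $k^-$ is the next smaller element of $A$. For $k=\min A$, let $\delta_{jk}:=K_j(k)$. Split $d_k$ into parts $d_{jk}$ proportional to $\delta_{jk}$.

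Since $\sum_j\delta_{jk}\ge K(k)/2$ and $d_k\le Q(k)/2$,

$$0\le d_{jk}\le2^{-k}\delta_{jk}\le q_j(k). \tag{10}$$

Let $\psi$ be the even piecewise linear function with vertices $(0,1)$, $(\frac14,1)$, $(\frac54,-1)$, $(\frac74,0)$ that vanishes beyond $\frac74$. It is 2-Lipschitz. Its primitive $\int_{-\infty}^\xi\psi$ is bounded by $\frac12$ in modulus, equals $\xi$ for $|\xi|\le\frac14$, and vanishes for $|\xi|\ge\frac74$. With $\psi_k(\xi):=\psi(2^{-k}(\xi-y))$, define

$$\Phi_j:=\gamma_j\psi_{\kappa_j}+\sum_{k<L}f_{jk}(\psi_{k+1}-\psi_k)+\sum_{k\in A}d_{jk}(\phi_k-\psi_k). \tag{11}$$

Then $\sum_j\Phi_j=\sum_kd_k\phi_k$, and each $\Phi_j$ vanishes for $\xi\le0$.

The function $\psi_{k+1}-\psi_k$ and its primitive vanish unless $2^k/4<|\xi-y|<2^{k+2}$. For a given $\xi$, this leaves at most four values of $k$. Likewise, $\phi_k-\psi_k$ vanishes unless $2^k/4<|\xi-y|<2^{k+1}$, which leaves at most three.

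Fix an integer $h\ge1$. The assumptions on the envelopes give

$$q_j(k)\min\{1,2^{-k}h\}\le\rho_j(h),\qquad q_j(k)\min\{h,2^k\}\le\omega_j(h).$$

Over a distance $h$, each of $\phi_k,\psi_k,\psi_{k+1}$ changes by at most $2\min\{1,2^{-k}h\}$. Counting the terms of (11) that are nonzero at $\xi$ or $\xi+h$ gives

$$|\Phi_j(\xi+h)-\Phi_j(\xi)|\le(2+8\cdot4+6\cdot4)\rho_j(h)=58\rho_j(h).$$

Next, integrate (11) over $[\xi,\xi+h]$, using $|\int_\xi^{\xi+h}\psi_k|\le\min\{h,2^k\}$.

- The first term contributes at most $\omega_j(h)$ in modulus.
- In the first sum, at most eight terms have nonzero integral. Each contributes at most $3\omega_j(h)$.
- In the last sum, the terms with $2^k\le h$ contribute at most $\frac52\sum2^kd_{jk}\le\frac52\omega_j(h)$, because the $\delta_{jk}$ in (10) telescope.
- The terms with $2^k>h$ have a sum bounded pointwise by $3\cdot2\,\omega_j(h)/h$.

The total is below $58\omega_j(h)$. Hence the sequences $\pm\frac1{58}\int_t^{t+1}\Phi_j$ obey (2). $\square$

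It remains to time the pulses. Each one is hidden between two decisions of the slower units, in a randomly chosen period. Those units cannot react to it, and their capacities limit how well they can prepare for it in every period.

**Proposition 3.** *If a causal controller is feasible at scale $\alpha$, then $\theta\le5000\alpha$.*

*Proof of Prop. 3.* Let $A=\{k_1>\cdots>k_n\}$ be a test set. For $1\le r\le n$, let $G_r$ contain the units for which $k_r$ is the least level of $A$ with $T_i\le2^{k_r}$. Let $G_0$ contain the other units. When $G_r\neq\emptyset$, let $\tau_r$ be its least period.

Choose a common multiple $y_1\ge2^{L+2}$ of all periods. For $r=1,\ldots,n$, set $y_{r+1}:=y_r$ if $G_r$ is empty. Otherwise set

$$y_{r+1}:=y_r-\tau_rU_r,\qquad U_r\text{ uniform on }\{0,\ldots,N_r-1\},\qquad N_r:=\Big\lceil\frac{2^{k_r}}{8\tau_r}\Big\rceil,$$

with the $U_r$ independent. Put $y:=y_{n+1}$ and $t^*:=y-1$. Step $r$ is shorter than $2^{k_r}/8$, so $0\le y_r-y<2^{k_r}/4$. Since the clocks are nested, $\tau_r$ divides $y_{r+1}$.

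Let $\ell^r$ be the load of Lemma 2 for the test set $\{k_1,\ldots,k_r\}$ with centers $y_1,\ldots,y_r$, and let $\ell^0:=0$. Then $\pm\ell^r\in\mathcal U$, and $\ell^r$ does not depend on $U_r,\ldots,U_n$.

If $k_r\ge2$, the cell $[y-1,y]$ lies in the flat top of pulse $r$. If $k_r\le1$, then $y=y_r$ and $\phi_{k_r}$ has mean at least $\frac34$ on this cell. Therefore

$$\ell^n(t^*)\ge\frac{3}{16\cdot58}\sum_{k\in A}Q(V_k). \tag{12}$$

Write $b_i[\ell]$ for the response of unit $i$ to $\ell$. For $i\in G_r$ and $t_r:=y_{r+1}-\tau_r$, we claim that

$$b_i[\pm\ell^n](t^*)=b_i[\pm\ell^r](t_r). \tag{13}$$

For $r=n$ this is trivial, since $\tau_n=1$. For $r<n$, we have $\tau_r\ge2^{k_{r+1}}+1$, so $t_r\le t^*<t_r+\tau_r$. As $\tau_r$ divides both $t_r$ and $T_i$, the slots $t_r$ and $t^*$ lie in the same period of unit $i$. Moreover, pulses $r+1,\ldots,n$ vanish for $\xi\le y_{r+1}-2^{k_{r+1}}$, and hence for $\xi\le t_r+1$. So $\ell^n$ and $\ell^r$ agree through slot $t_r$, and causality gives (13).

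For $r\ge1$, condition on $U_1,\ldots,U_{r-1}$ and average (13) over $U_r$. The result is the mean of $b_i[\pm\ell^r]$ over the $N_r\tau_r\ge2^{k_r}/8$ slots preceding $y_r$. By (1a), its modulus is at most

$$\alpha\min\{B_i,\,16\cdot2^{-k_r}S_i\}\le16\alpha\,p_i(k_r).$$

For $i\in G_0$, (13) shows that the responses to $\ell^n$ and $-\ell^n$ coincide at $t^*$. Subtracting the two balance equations yields

$$2\,\mathbb E[\ell^n(t^*)]=\sum_i\mathbb E\big[b_i[\ell^n](t^*)-b_i[-\ell^n](t^*)\big]\le32\alpha P(A).$$

With (12), this gives $\theta\le\frac{16\cdot16\cdot58}{3}\alpha\le5000\alpha$. $\square$

Theorem 1 follows from Props. 1–3 and $\theta\le4\eta$. The converse uses finitely many loads, so it also covers randomized controllers that are almost surely feasible for each load.

**Corollary 1.** *In the model of Section 2, fix the periods and assign nonnegative linear prices to finite ratings $S_i,B_i$, possibly with prescribed ratios $S_i/B_i$. Let $C^*$ be the infimum cost of a fleet that admits a causal controller feasible at scale 1. Let $C_{\rm LP}$ be the minimum cost subject to (4) with $\lambda=1$, treating the ratings as nonnegative variables. Then $10^{-5}C_{\rm LP}\le C^*\le20\,C_{\rm LP}$.*

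*Proof of Cor. 1.* A feasible fleet has $\lambda^*\le10^5$, so it satisfies the program after scaling by $10^5$. Conversely, a solution of the program scaled by 20 is feasible by Prop. 1. Zero ratings can be replaced by arbitrarily small positive ones. $\square$

## 5. RAMP-LIMITED UNITS

Slowness is also commonly modeled by a ramp limit. Suppose that all $T_i=1$ and that unit $i$ must additionally obey $\|\Delta b_i\|\le\alpha R_i$, where $R_i>0$ and $(\Delta u)(t):=u(t)-u(t-1)$.

Redefine $p_i(k):=\min\{2^kR_i,B_i,2^{-k}S_i\}$. Call unit $i$ *ramp-limited* at $k$ if the first term is strictly the smallest. Otherwise classify it as rate-limited or energy-limited as before.

Put $Z(k):=2^{-k}Q(k)$. Each $2^{-k}q_j(k)$ is nonincreasing, and $Z(k)\le4Z(k+1)$. Increase $L$ by one, so that $Z(L)=Z(L-1)/4$. Finally, add to (4b) the constraint

$$\sum_Jx_{iJ}Z(\min J)\le\lambda R_i .$$

**Theorem 2.** *For such fleets and the load sets of Section 2, a time-invariant filter bank is feasible at scale $80\lambda^*$. Moreover, $\lambda^*\le1.3\cdot10^6\,\alpha^*$ and $\eta/2\le\lambda^*\le880\eta$.*

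*Proof of Thm. 2.* *Feasibility.* Now $M_k$ is a time-invariant average of $2^k$ slots. Replace $H_k$ by $\tilde H_k:=(I-M_k^2)^2=(I+M_k)^2H_k$ for $1\le k\le L$. Since $I-\tilde H_k=(2I-M_k^2)M_k^2$, the first bound in (6) persists. The other two grow by a factor of at most 4, and so does (5).

For a component $u=\ell_j$, apply $(\Delta M_kv)(t)=2^{-k}[v(t-1)-v(t-1-2^k)]$ to $v=M_ku$. This gives $\|\Delta M_k^2u\|\le2^{-k}\min\{r_k,2\beta_k\}\le2^{1-k}q_j(k)$. Also $\|\Delta u\|\le2q_j(0)$. Hence $\|\Delta F_J\ell\|\le12Z(\min J)$, and scale $80\lambda^*$ suffices.

*Anchors.* After an anchor $k$, let the next anchor be the first $k'$ with both $K(k')\ge2K(k)$ and $Z(k')\le Z(k)/2$. If $K(k'-1)<2K(k)$, put the intermediate levels in the segment of $k$. Otherwise $Z(k)<2Z(k'-1)\le8Z(k')$, and we put them in the segment of $k'$. If the last anchor is $k<L$, then $Z(L)\le Z(k)/4$ forces $K(L)<2K(k)$, and the later levels join its segment.

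For $J=\langle a,b\rangle$, the bounds (8) become

$$K(\max J)\le2K(b),\qquad Z(\min J)\le8Z(a),\qquad Q(J)\le10Q([a,b]). \tag{14}$$

The last one uses $Q([\min J,a])\le2^aZ(\min J)$. Define test sets and $\theta$ with these anchors. Lemma 2 needs only that $K$ doubles between anchors, so it still holds, as does $\theta\le4\eta$.

*Upper bound on $\lambda^*$.* Normalize $\theta=1$. The sweep that removes excess does not increase the new constraint. By (14), a weight $x$ on $\langle k,k\rangle$ uses at most the fraction $10xQ(k)/p_i(k)$ of each rating of unit $i$.

- Treat the anchors where energy-limited units contribute at least $Q(k)/4$ to $P(\{k\})$ as in step (i) of Prop. 2, with budgets $8S_i$. This uses at most 80 times each rating.
- Treat those where ramp-limited units contribute at least $Q(k)/4$ in the same way but in decreasing order, charging $xZ(k)$ against budgets $8R_i$. The charges down to $k$ total at most $2Z(k)$, so the budgets suffice. This again uses at most 80 times each rating.
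- The remaining anchors satisfy (9), so step (ii) applies. By (14), each of its weights uses at most the fraction $20f_{iV}/B_i$ of each rating, for a total of 60.

Undoing the normalization, $\lambda^*\le220\theta\le880\eta$.

*Lower bound on $\lambda^*$.* Given $A$, let $A_i\subseteq A$ be the levels at which unit $i$ is ramp-limited. Shrink each interval $J$ of unit $i$ to the smallest intervals containing $J\cap A_i$ and $J\cap(A\setminus A_i)$, omitting empty ones. The first has $Q$ at most $2^{\max A_i}Z(\min J)$, so these pieces contribute at most $\lambda^*p_i(\max A_i)$. The second pieces are bounded as in Prop. 2. Thus $\eta\le2\lambda^*$.

*Converse.* Run the construction of Prop. 3 with $\tau_r=1$ at every step. For unit $i$, let $r$ be the largest index such that it is not ramp-limited at $k_r$, with $r=0$ if there is none.

If $r<n$, the loads $\ell^n$ and $\ell^r$ agree through slot $y_{r+1}-2^{k_{r+1}}-1$. Both $t^*$ and $y_{r+1}-1$ come at most $2^{k_{r+1}}$ slots later. The ramp limit then gives

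$$\big|b_i[\pm\ell^n](t^*)-b_i[\pm\ell^r](y_{r+1}-1)\big|\le2\alpha\,p_i(k_{r+1}).$$

If $r=n$, the difference is zero. As before, the second term has mean at most $16\alpha p_i(k_r)$ in modulus if $r\ge1$, and it cancels between the two signs if $r=0$. So $\mathbb E[\ell^n(t^*)]\le18\alpha P(A)$, and (12) gives $\theta\le5568\alpha$. Together with $\lambda^*\le220\theta$, this completes the proof. $\square$

## 6. ANALYTICAL TESTS

Two cases of Theorem 1 can be evaluated by hand.

**Loads without ramp restrictions.** Let $\rho_j\equiv2\omega_j(1)$ and $\omega:=\sum_j\omega_j$. Define the capability curve

$$E(h):=\sum_{i:\,T_i\le h}\min\{S_i,B_ih\}.$$

Every $q_j$ is now nonincreasing, so $D(A)=Q(\min A)$ and $\eta=\max_k\omega(2^k)/E(2^k)$.

Necessity then holds with constant one. Apply the load $\pm\omega(h)/h$ during the $h$ slots before a large common multiple of the periods. Units with $T_i>h$ respond identically to both signs. For any other unit, the energies absorbed under the two signs differ by at most $2\alpha\min\{S_i,B_ih\}$. Hence $\omega(h)\le\alpha E(h)$, and $\eta\le\alpha^*\le1600\eta$.

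This case connects to cost minimization. Take any causal policy for ideal batteries with period 1 and ratings $\tilde S_j,\tilde B_j$. Its schedules obey $\omega_j(h)=\min\{2\tilde S_j,\tilde B_jh\}$, whatever the prices and demands. If $\eta\le1/1600$, Algorithm 1 reproduces their sum on the actual fleet, so the energy cost is the same on every sample path.

For the two batteries of [1] with a common symmetric rate $B$ per slot, the assumption made there on the fast battery reads $S_1\ge TB$. It gives $E(h)\ge\min\{S_2,Bh\}$ for all $h$. The pair therefore emulates a fast battery with fixed fractions of the rate $B$ and of the *slow* battery's capacity $S_2$.

**Sets of levels are needed.** Let $m\ge2$, $g:=\lceil\log_2m\rceil$, $\kappa_j:=3gj$ for $1\le j\le m$, and $L:=\kappa_m+g$. Consider the following components and units.

| Index | $\omega(h)$ | $\rho(h)$ | $S$ | $B$ | $T$ |
|---|---|---|---|---|---|
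| $0$ | $\min\{h,2^L\}$ | $2$ | $2^L$ | $1$ | $1$ |
| $1\le j\le m$ | $\min\{h,2^{\kappa_j}\}$ | $2^{-\kappa_j}h$ | $2^{\kappa_j}$ | $1$ | $2^{\kappa_j-g}$ |

Here $q_0\equiv1$ and $q_j(k)=2^{-|k-\kappa_j|}$. Every single level satisfies $Q(k)\le4\le4P(\{k\})$.

A clairvoyant dispatcher succeeds at scale 2. It picks a decomposition of $\ell$ and gives unit $j\ge1$ the mean of $\ell_j$ over each of its periods. Each remainder has amplitude at most $\rho_j(T_j)\le1/m$ and accumulates at most $T_j/m$. Unit 0 can thus absorb all remainders together with $\ell_0$.

However, the set $A=\{\kappa_j+g:1\le j\le m\}$ has $P(A)=1+m2^{-g}\le2$. An interval containing $n$ points of $A$ contains at least $n-1$ of the peaks $\kappa_j$, so it has $Q\ge n$. Hence $D(A)\ge m$, and Theorem 1 gives $\alpha^*=\Omega(m)$. Sizing with perfect foresight, or one timescale at a time, can therefore underestimate the real-time requirement by a factor proportional to the number of clocks.
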